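\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\def\H{\mathbb{H}}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\PP{\mathrm{P}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{The critical gain of Lipschitz feedback controls for semilinear stochastic partial differential equations}}
\author{Claude}
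\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several existence theorems for optimal feedback controls of stochastic partial differential equations fix a bound $\kappa$ on the Lipschitz constant, or gain, of the feedback. We determine what such a bound allows near an unstable equilibrium of a semilinear parabolic equation. The feedback acts on the whole state, and the noise is additive, of size $\eps$, with dense range. There is a critical gain $\kappa_*>0$. Above it, a time-periodic linear feedback keeps the solution in a small ball for a mean time exponential in $\eps^{-2}$. Below it, the mean exit time is $O(\log(1/\eps))$ for every feedback, nonlinear and time-dependent ones included. For all but countably many such $\kappa$ we identify the optimal constant in the limit of small balls. If $a_1\ge a_2\ge\cdots$ are the real parts of the eigenvalues of the linearization, then
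\[
\kappa_*\le\max_{n\ge1}\,\min\Big\{\frac{a_n-a_{n+1}}2,\ \frac{a_1+\dots+a_n}{n}\Big\},
\]
with equality when the linearization is self-adjoint. For the Allen--Cahn drift $\Delta u+\mu u-u^3$ on $(\R/2\pi\mathbb Z)^3$, the critical gain at $u=0$ is exactly $3/2$ for every $\mu\ge112$, whereas a time-independent linear feedback needs a gain larger than $\mu/10$.
\end{abstract}

\section{Introduction}

Let $\H$ be an infinite-dimensional real separable Hilbert space with norm $|\cdot|$, and let $W$ be a cylindrical Wiener process on a separable Hilbert space $\U$. We consider a controlled parabolic equation near an unstable equilibrium, which is placed at the origin:
\begin{equation}\label{eq:state}
\d X_\Phi(t)=\big[LX_\Phi(t)+F(X_\Phi(t))+\Phi(t,X_\Phi(t))\big]\d t+\eps B\,\d W(t),\qquad X_\Phi(0)=0 .
\end{equation}
Here $L$ is the linearization of the drift. The higher-order remainder $F$ is defined on a smaller space $\X\subset\H$, and $B$ has dense range. The feedback $\Phi$ belongs to the class $\cU_\kappa$ of controls with \emph{gain} at most $\kappa$, that is,
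\begin{equation}\label{eq:gain}
|\Phi(t,x)-\Phi(t,y)|\le\kappa|x-y|,\qquad t\ge0,\ x,y\in\H .
\end{equation}
The aim of the control is to keep the state near the equilibrium. Its performance is measured by
\begin{equation}\label{eq:value}
\mathcal T_\kappa(\eps,r):=\sup_{\Phi\in\cU_\kappa}\E\,\tau_\Phi,\qquad
\tau_\Phi:=\inf\{t\ge0:\|X_\Phi(t)\|_\X\ge r\}.
\end{equation}
For linear equations we also treat the quadratic cost.

Optimization over feedbacks with a prescribed Lipschitz constant was studied by Lisei (2002) for the stochastic Navier--Stokes equation, by Coayla-Teran et al.\ (2020) for locally monotone coefficients, and by Zong (2025) for fully local monotone coefficients. In these works the Lipschitz bound supplies compactness for a minimizing sequence. They do not say what the best feedback achieves, or how large the bound must be for it to be useful. We answer these questions for \eqref{eq:state}.

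Let $a_1\ge a_2\ge\cdots$ be the real parts of the eigenvalues of $L$, and put
\[
g_n:=a_n-a_{n+1},\qquad \bar a_n:=\frac{a_1+\dots+a_n}{n},\qquad N(\kappa):=\inf\{n:g_n\ge2\kappa\}.
\]
The damping $\Phi=-\kappa x$ stabilizes the equilibrium when $\kappa>a_1$, and for self-adjoint $L$ one might expect this to be optimal. It can be far from optimal. Let $\rho(\kappa)$ be the infimum of the growth exponents of $\dot\xi=(L+K(t))\xi$ over periodic operators with $\|K(t)\|\le\kappa$, and let $\kappa_*$ be the gain at which $\rho$ changes sign. Under the hypotheses of Section~2 we prove the following.

\begin{itemize}
\item[(a)] If $\kappa>\kappa_*$, then $\mathcal T_\kappa(\eps,r)\ge\exp(cr^2/\eps^2)$ for small $r$ and small $\eps$. If $\kappa<\kappa_*$, then $\mathcal T_\kappa(\eps,r)$ is of order $\log(1/\eps)$ for small $r$. If moreover $\kappa$ is a continuity point of the monotone function $\rho$, the leading constant tends to $1/\rho(\kappa)$ as $r\to0$ (Theorem~\ref{th:main}).
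\item[(b)] With the convention $\bar a_\infty=-\infty$,
\begin{equation}\label{eq:formula}
\rho(\kappa)\le\bar a_{N(\kappa)}-\kappa,\qquad 0<\kappa_*\le\max_{n\ge1}\min\{g_n/2,\ \bar a_n\}.
\end{equation}
Both upper bounds are equalities when $L$ is self-adjoint (Theorem~\ref{th:gain}).
\end{itemize}
By (a), nonlinear feedback improves neither the threshold nor the leading constant reached by periodic linear feedback. By (b), any gain above half the largest spectral gap suffices, however large $a_1$ is. The borderline case $\kappa=\kappa_*$ is not decided here.

Feedback stabilization of parabolic equations has a large literature. See Barbu (2011) and, for recent stochastic results, Hern\'andez-Santamar\'ia et al.\ (2026) and Azmi et al.\ (2026). There the actuators are restricted, and the gain is not prescribed in advance. Matrices with negative trace can be stabilized by sufficiently strong rotations (Crauel, Damm and Ilchmann (2007)). Necessary conditions for gain-limited stabilization of ordinary differential equations are given by Christopherson and Jafari (2026). Without control and in finite dimensions, the exit time $a_1^{-1}\log(1/\eps)$ goes back to Kifer (1981).

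The closest earlier results come from dynamical systems. The inequality $g_n>2\kappa$ is the sharp gap condition for inertial manifolds of Miklav\v ci\v c (1991) and Romanov (1993). The quadratic cone in Lemma~\ref{lem:sa} is taken from that theory. For self-adjoint operators with bounded gaps, Eden, Kalantarov and Zelik (2013, Section~2) constructed bounded periodic perturbations under which all solutions decay superexponentially. This is essentially the self-adjoint case $N(\kappa)=\infty$ of \eqref{eq:formula}. Bochi and Morris (2015, Theorem~3) showed that the lower spectral radius of a compact set of invertible matrices is given, up to small perturbations of the set, by volume growth at the first index of domination. Lemma~\ref{lem:swap} adapts their idea to compact operators. Counting volumes to bound the performance of all controllers is familiar from data-rate theorems (Nair and Evans (2004)). To our knowledge, the converse for all Lipschitz feedbacks in (a), the exact formulas in (b), and the bounds in (b) for non-self-adjoint $L$ are new.

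The main difficulty is that a general $L$ comes with no invariant cone, and its propagators are not invertible. We replace domination by a weak condition which we call rigidity: one $n\times n$ minor of the propagator never vanishes. If the index $n$ is not rigid, the feedback can mix the $n$-th and $(n+1)$-th growth rates. If it is rigid, an averaging argument shows that this one minor is comparable to the largest $n\times n$ minor. Every nonlinear closed loop is then injective on an $n$-dimensional family of noise paths, with a Jacobian bounded from below.

Section~2 contains the hypotheses. The critical gain is studied in Section~3 and the stochastic control problem in Section~4. Examples are given in Section~5.

\section{Preliminaries}

Operator norms are written $\|\cdot\|$, and $|\cdot|$ also denotes the Euclidean norm. Positive constants $c$ and $C$ may change from line to line. Gains are always positive.

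\begin{hypothesis}\label{hyp:A}
The space $\X$ is a separable Hilbert space, densely and continuously embedded in $\H$, and the following hold.
\begin{itemize}
\item[(A.1)] (Compactness and instability). $L$ generates a $C_0$-semigroup $S(t)$ on $\H$ which is compact for $t>0$, and $L$ has an eigenvalue with positive real part.
\item[(A.2)] (Smoothing). $S$ restricts to a $C_0$-semigroup on $\X$, and for some $\gamma\in[0,1)$ we have $\|S(t)x\|_\X\le Ct^{-\gamma}|x|$ for $0<t\le1$ and $x\in\H$.
\item[(A.3)] (Remainder). $F:\X\to\H$ satisfies $F(0)=0$. It is Lipschitz on each ball $\{\|x\|_\X\le r\}$, with a constant $\ell(r)$ that tends to $0$ as $r\to0$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hyp:B}
$B$ is a Hilbert--Schmidt operator from $\U$ to $\X$ whose range is dense in $\H$.
\end{hypothesis}

By (A.1), the spectrum of the complexification of $L$ consists of eigenvalues of finite algebraic multiplicity, with finitely many in each right half-plane. The nonzero eigenvalues of $S(t)$ are obtained from them by exponentiation (Engel and Nagel (2000, Section~V.3)). The $a_n$ are listed with multiplicity. If $L$ has fewer than $n$ eigenvalues we put $a_n=-\infty$, and we put $g_n=\infty$ when $a_{n+1}=-\infty$. In all cases $\bar a_n$ decreases to $-\infty$.

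\begin{definition}
The class $\cU_\kappa$ consists of the Borel maps $\Phi:[0,\infty)\times\H\to\H$ which satisfy \eqref{eq:gain} and for which $\Phi(\cdot,0)$ is locally bounded. For $\lambda>0$, the subclass $\cU_{\kappa,\lambda}$ is defined by $\Phi(0,0)=0$ and
\begin{equation}\label{eq:C1}
|\Phi(t,x)-\Phi(s,y)|^2\le\lambda|t-s|^2+\kappa^2|x-y|^2 .
\end{equation}
\end{definition}

\begin{remark}
Inequality \eqref{eq:C1} is condition (C.1) of Zong (2025), with $\alpha=\kappa^2$. Our upper bounds on exit times hold in the large class $\cU_\kappa$, and our lower bounds are realized in the small class $\cU_{\kappa,\lambda}$. No result of that paper is used in the proofs.
\end{remark}

Let $F_r$ be the composition of $F$ with the nearest-point projection of $\X$ onto its ball of radius $r$. It is globally $\ell(r)$-Lipschitz from $\X$ to $\H$. For $z\in C([0,T];\X)$, the equation
\begin{equation}\label{eq:mild}
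x(t)=z(t)+\int_0^tS(t-s)\big[F_r(x(s))+\Phi(s,x(s))\big]\d s
\end{equation}
has a unique solution in $C([0,T];\X)$, which depends on $z$ in a Lipschitz way. This follows from (A.2), the contraction principle and the singular Gronwall inequality (Henry (1981, Section~7.1)).

The Gaussian process $Z(t)=\int_0^tS(t-s)B\,\d W(s)$ has continuous paths in $\X$ (Da Prato and Zabczyk (2014, Chapter~5)). From now on $X_\Phi$ denotes the solution of \eqref{eq:mild} with $z=\eps Z$. Up to the time $\tau_\Phi$ it is the mild solution of \eqref{eq:state}, so the truncation does not affect \eqref{eq:value}.

For a bounded, strongly measurable function $K$ with values in $\mathcal L(\H)$, let $U_K(t,s)$ be the mild propagator of $\dot\xi=(L+K(t))\xi$. If $\|K(\cdot)\|\le\kappa$, and $\kappa$ and $t-s$ stay bounded, then
\begin{equation}\label{eq:close}
\|U_K(t,s)-S(t-s)\|\le C\kappa(t-s).
\end{equation}
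In particular $U_K(t,s)=\lim_{\delta\downarrow0}S(\delta)U_K(t-\delta,s)$ is compact for $t>s$. Set
\[
\cS_\kappa(t):=\{U_K(t,0):\|K(\cdot)\|\le\kappa\}.
\]
We call $t$ the duration of $U\in\cS_\kappa(t)$. Concatenation gives $\cS_\kappa(t)\cS_\kappa(s)\subset\cS_\kappa(t+s)$.

The $n$-th exterior power of a bounded operator $U$ satisfies
\begin{equation}\label{eq:wedge}
\|{\wedge^n}U\|=\sup\big\{|\det(w^*Uv)|:\ v,w:\R^n\to\H\text{ linear isometries}\big\}\le\|U\|^n .
\end{equation}
If $U$ is compact, the nonzero eigenvalues of $\wedge^nU$ are the products of $n$ nonzero eigenvalues of $U$ with distinct indices. We define
\[
\Lambda_n(\kappa):=\inf_{t>0}\ \inf_{U\in\cS_\kappa(t)}\frac1t\log\|{\wedge^n}U\|,\qquad
\rho(\kappa):=\Lambda_1(\kappa),\qquad \kappa_*:=\inf\{\kappa>0:\rho(\kappa)<0\}.
\]
The value $-\infty$ is allowed for $\Lambda_n$ and $\rho$. We have
\begin{equation}\label{eq:easy}
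\Lambda_n(\kappa)\le n\rho(\kappa),\qquad \Lambda_n(\kappa)\le n(\bar a_n-\kappa),\qquad \rho(\kappa+\delta)\le\rho(\kappa)-\delta\quad(\delta>0).
\end{equation}
The first inequality follows from \eqref{eq:wedge}. For the second, take $K=-\kappa I$ and let $t\to\infty$. For the third, replace $K$ by $K-\delta I$. We write $\rho(\kappa+)$ for the right limit of $\rho$ at $\kappa$.

\section{The critical gain}

Only (A.1) is used in this section.

\begin{definition}
A pair of bounded linear maps $\iota:\R^n\to\H$ and $\pi:\H\to\R^n$ is \emph{$\kappa$-rigid} if
\[
\det(\pi U\iota)\ne0\qquad\text{for all }t\ge0\text{ and }U\in\cS_\kappa(t).
\]
The index $n$ is $\kappa$-rigid if such a pair exists.
\end{definition}

\begin{theorem}\label{th:gain}
Assume {\rm(A.1)}.
\begin{itemize}
\item[\rm(i)] If $n$ is the least $\kappa$-rigid index, then $\rho(\kappa)=\Lambda_n(\kappa)/n$. If no index is $\kappa$-rigid, then $\rho(\kappa)=-\infty$.
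\item[\rm(ii)] $\rho(\kappa)\le\bar a_{N(\kappa)}-\kappa$, with equality if $L$ is self-adjoint.
\item[\rm(iii)] $0<\kappa_*\le\max_n\min\{g_n/2,\bar a_n\}$, and the upper bound is an equality if $L$ is self-adjoint. Moreover $\rho>0$ on $(0,\kappa_*)$ and $\rho<0$ on $(\kappa_*,\infty)$.
\end{itemize}
\end{theorem}

The proof rests on four lemmas. The first shows that growth rates can be averaged across indices which are not rigid. It uses products of the form $U^mRU^m$, following Bochi and Morris (2015).

\begin{lemma}\label{lem:swap}
If none of the indices $1,\dots,n-1$ is $\kappa$-rigid, then $\Lambda_n(\kappa)=n\rho(\kappa)$.
\end{lemma}

\begin{proof}
We omit $\kappa$ from the notation. By \eqref{eq:easy} we may assume that $\rho>-\infty$, and by induction that $\Lambda_j=j\rho$ for $j<n$. Suppose that $\Lambda_n<b<n\rho$ for some $b$.

For $U\in\cS(t)$ with $t>0$, let $e^{t\chi_1}\ge e^{t\chi_2}\ge\cdots$ be the moduli of its eigenvalues, completed by zeros if necessary. Put $\Sigma_j(U)=\chi_1+\dots+\chi_j$. The spectral radius formula gives
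\begin{equation}\label{eq:gelfand}
\Lambda_j\le\Sigma_j(U)=\lim_{m\to\infty}\frac1{mt}\log\|{\wedge^j}U^m\|\le\frac1t\log\|{\wedge^j}U\| .
\end{equation}
Hence the family $\mathcal G$ of all $U$, of any positive duration, with $\Sigma_n(U)<b$ is not empty. The quantity $\Psi(U):=\sum_{j<n}\Sigma_j(U)$ is bounded below on $\mathcal G$. We show that it can always be lowered by a fixed amount, which is a contradiction.

Let $U\in\mathcal G$ have duration $t$, and put $\delta=(\rho-b/n)/n>0$. Since $\chi_1\ge\rho$ and $\chi_n<b/n$, there is $i<n$ with $\chi_i-\chi_{i+1}\ge\delta$. Here $\chi_i$ is finite, because $\Sigma_i(U)\ge i\rho$. Let $\Pi$ be the spectral projection of $U$ for its first $i$ eigenvalues. It is a real operator of rank $i$, so $\Pi=\iota\pi$ with $\iota:\R^i\to\H$ and $\pi:\H\to\R^i$.

As $i$ is not rigid, there are $t'$ and $R\in\cS(t')$ with $\det(\pi R\iota)=0$. Thus $\wedge^i(\Pi R\Pi)=0$. Now $\wedge^i\Pi$ is the spectral projection of $\wedge^iU$ for its leading eigenvalue, and the other eigenvalues have modulus at most $e^{t(\Sigma_i(U)-\delta)}$. Therefore
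\[
\|{\wedge^i}U^m-{\wedge^i}(U^m\Pi)\|\le e^{mt(\Sigma_i(U)-\delta)+o(m)} .
\]
For $U_m:=U^mRU^m\in\cS(2mt+t')$ the leading term of $\wedge^iU_m$ vanishes, and we obtain
\[
\|{\wedge^i}U_m\|\le e^{mt(2\Sigma_i(U)-\delta)+o(m)},\qquad
\|{\wedge^j}U_m\|\le\|R\|^j\,\|{\wedge^j}U^m\|^2\quad(j\le n).
\]
By \eqref{eq:gelfand}, $\limsup_m\Sigma_i(U_m)\le\Sigma_i(U)-\delta/2$, and $\limsup_m\Sigma_j(U_m)\le\Sigma_j(U)$ for all $j\le n$. So for large $m$ we have $U_m\in\mathcal G$ and $\Psi(U_m)\le\Psi(U)-\delta/4$.
\end{proof}

The next lemma turns rigidity into estimates which are uniform in time. For an injective map $y:\R^n\to\H$ we write $y^+=(y^*y)^{-1}y^*$.

\begin{lemma}\label{lem:robust}
Let $\kappa<\kappa'$. Let $\iota_0:\R^n\to\H$ be injective and $\pi_0:\H\to\R^n$ surjective, and suppose that $(\iota_0,\pi_0)$ is a norm limit of $\kappa'$-rigid pairs. Then there is $\eta>0$ with the following property. Whenever $\|\iota-\iota_0\|\le\eta$, $\|\pi-\pi_0\|\le\eta$, $t\ge1$ and $U\in\cS_\kappa(t)$, the matrix $\pi U\iota$ is invertible, and
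\begin{align}
|\pi U\iota\theta|&\ge\eta\,|U\iota\theta|\qquad(\theta\in\R^n),\label{eq:cone}\\
|\det(\pi U\iota)|&\ge\eta^{2n}\,\|{\wedge^n}U\|.\label{eq:vol}
\end{align}
If $(\iota_0,\pi_0)$ is itself $\kappa'$-rigid, the same holds for all $t\ge0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: invertibility.} Both $S$ and $S^*$ are strongly continuous. By \eqref{eq:close} there are $t_0\in(0,1/2]$ and $c,\eta_0>0$ such that
\begin{equation}\label{eq:short}
|U\iota\theta|\ge c|\theta|,\qquad |U^*\pi^*\theta|\ge c|\theta|
\end{equation}
for all $U\in\cS_\kappa(t)$ with $t\le2t_0$, and all $\iota,\pi$ within distance $\eta_0$ of $\iota_0,\pi_0$. If $(\iota_0,\pi_0)$ is rigid, then $\pi_0\iota_0$ is invertible, and we can also arrange that $\pi U\iota$ is invertible for these $U,\iota,\pi$.

Let $\eta\le\eta_0/2$, and let $\mathcal N$ be the convex set of pairs with $\|\iota-\iota_0\|\le2\eta$ and $\|\pi-\pi_0\|\le2\eta$. It contains a $\kappa'$-rigid pair $(\iota_1,\pi_1)$. Take $(\iota,\pi)\in\mathcal N$, $t\ge2t_0$ and $\|K(\cdot)\|\le\kappa$. For $0\le s\le t_0$ put
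\[
y(s)=U_K(s,0)\Big(\iota_1+\frac s{t_0}(\iota-\iota_1)\Big),\qquad
K'(s)=K(s)+\frac1{t_0}U_K(s,0)(\iota-\iota_1)\,y(s)^+ .
\]
By \eqref{eq:short}, $y(s)$ is injective and $\|K'(s)\|\le\kappa+C\eta/(ct_0)$. This is at most $\kappa'$ if $\eta$ is small. Also $y$ is a mild solution of $\dot y=(L+K')y$, so
\[
U_{K'}(t_0,0)\,\iota_1=U_K(t_0,0)\,\iota .
\]
The operators $U_K(t,t-s)^*$ form the propagator of $L^*+K(t-s)^*$. The same construction, applied to this equation and to $\pi_1^*$ and $\pi^*$, defines $K'$ on $[t-t_0,t]$ with $\|K'\|\le\kappa'$ and
\[
\pi_1\,U_{K'}(t,t-t_0)=\pi\, U_K(t,t-t_0).
\]
Put $K'=K$ in between. Then $\pi U_K(t,0)\iota=\pi_1U_{K'}(t,0)\iota_1$, which is invertible. So invertibility holds on all of $\mathcal N$, for the stated range of $t$.

\textbf{Step 2: the estimates.} Let $\iota,\pi$ be within distance $\eta$ of $\iota_0,\pi_0$. Suppose that $x=U\iota\theta$ satisfies $|\pi x|<\eta|x|$. Then $\pi'=\pi-|x|^{-2}(\cdot,x)\,\pi x$ annihilates $x$, and $(\iota,\pi')\in\mathcal N$. This contradicts Step~1 and proves \eqref{eq:cone}.

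Let $v,w:\R^n\to\H$ be isometries. For $\sigma,\sigma'\in[-1,1]^n$ put
\[
f(\sigma,\sigma')=\det\Big[\big(\pi+\eta\,\mathrm{diag}(\sigma')\,w^*\big)\,U\,\big(\iota+\eta\, v\,\mathrm{diag}(\sigma)\big)\Big].
\]
This function is affine in each of its $2n$ variables. By Step~1 it has no zero, so it has constant sign. The average of $f$ over the vertices of the cube is $f(0,0)=\det(\pi U\iota)$. The average of $f\prod_k\sigma_k\sigma_k'$ is the top coefficient of $f$, which is $\eta^{2n}\det(w^*Uv)$. Since $f$ has constant sign, the second average is at most the first in absolute value. Now \eqref{eq:vol} follows from \eqref{eq:wedge}.
\end{proof}

\begin{lemma}\label{lem:gap}
If $n$ is $\kappa$-rigid, then $g_n\ge2\kappa$.
\end{lemma}

\begin{proof}
Let $(\iota,\pi)$ be $\kappa$-rigid, and suppose that $g_n/2<\kappa_0<\kappa_1<\kappa$. Consider the finite-dimensional spectral subspace of $L$ for the eigenvalues with real part at least $a_{n+1}$. The real Schur form gives a flag $\{0\}=E_0\subset E_1\subset\cdots$ of $L$-invariant subspaces which exhausts it. Each quotient $E_j/E_{j-1}$ carries one real eigenvalue or one pair of non-real eigenvalues, in order of non-increasing real part.

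\textbf{Case 1: no $E_j$ has dimension $n$.} Then $\dim E_{j-1}=n-1$ for some $j$, and $E_j/E_{j-1}$ carries a pair $a_n\pm\mathrm i\omega$ with $\omega\ne0$. Let $K$ be equal to $\kappa_0I$ on $E_{j-1}$, to $0$ on $E_j\cap E_{j-1}^\perp$, and to $-\kappa_0I$ on $E_j^\perp$. The operator $L+K$ is block triangular, and the three groups of eigenvalues are shifted by $\kappa_0$, $0$ and $-\kappa_0$. The dominant part of $\wedge^ne^{t(L+K)}$ is therefore two-dimensional, with eigenvalues $e^{t(b\pm\mathrm i\omega)}$, where $b=n\bar a_n+(n-1)\kappa_0$. Hence, for some real $c_1,c_2$,
\[
\det(\pi e^{t(L+K)}\iota)=e^{bt}\big(c_1\cos\omega t+c_2\sin\omega t+o(1)\big)\qquad(t\to\infty).
\]
By \eqref{eq:vol} the left side has modulus at least $\eta^{2n}e^{bt}$ for all $t$. This is impossible.

\textbf{Case 2: some $E=E_j$ has dimension $n$.} Let $\PP_E$ be the orthogonal projection onto $E$, and put $L_\pm=L\pm\kappa_0(2\PP_E-I)$. Both operators leave $E$ invariant. The real parts of their eigenvalues are $a_k\pm\kappa_0$ for $k\le n$ and $a_k\mp\kappa_0$ for $k>n$. Thus $E$ is the range of a spectral projection $\Pi$ of $L_+$, and
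\[
\|e^{tL_+}(I-\Pi)\|\;\|(e^{tL_+}|_E)^{-1}\|\to0\qquad(t\to\infty).
\]
By Lemma~\ref{lem:robust} we may perturb $\iota$ so that $(\iota,\pi)$ is $\kappa_1$-rigid and $\iota_E:=\Pi\iota$ is an isomorphism from $\R^n$ onto $E$. Put
\[
\iota_t:=e^{tL_+}\iota\,G_t,\qquad G_t:=\iota_E^{-1}(e^{tL_+}|_E)^{-1}\iota_E\in GL_n(\R).
\]
Since $e^{tL_+}\in\cS_{\kappa_1}(t)$, each pair $(\iota_t,\pi)$ is $\kappa_1$-rigid. Moreover $\iota_t\to\iota_E$ as $t\to\infty$. Lemma~\ref{lem:robust}, applied to $(\iota_E,\pi)$ with the gains $\kappa_0<\kappa_1$, gives for $t\ge1$
\[
|\det(\pi\iota_E)|\,e^{tn(\bar a_n-\kappa_0)}=|\det(\pi e^{tL_-}\iota_E)|\ge c\,\|{\wedge^n}e^{tL_-}\|\ge c\,e^{tn(\bar a_n-\kappa_0)}\,e^{t(2\kappa_0-g_n)} .
\]
The last step uses the eigenvalues of $L_-$ with indices $1,\dots,n-1,n+1$. Since $2\kappa_0>g_n$, this fails for large $t$.
\end{proof}

\begin{lemma}\label{lem:sa}
If $L$ is self-adjoint and $g_n\ge2\kappa$, then $\Lambda_n(\kappa)\ge n(\bar a_n-\kappa)$.
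\end{lemma}

\begin{proof}
Let $\iota:\R^n\to\H$ be an isometry whose columns are eigenvectors for $a_1,\dots,a_n$. Put $b=(a_n+a_{n+1})/2$ and $\mathcal J=2\iota\iota^*-I$. Then $\mathcal J(L-b)=|L-b|\ge\kappa$, and
\[
|L-b|-\kappa\ge\iota D\iota^*,\qquad D:=\mathrm{diag}(a_k-b-\kappa)_{k\le n}\ge0 .
\]
For $\|K(\cdot)\|\le\kappa$ define $y(t)=e^{-bt}U_K(t,0)\iota$ and the $n\times n$ matrices $q=\iota^*y$ and $\Gamma=y^*\mathcal Jy$. By maximal regularity for self-adjoint generators, the columns of $y$ are strong solutions. For a.e.\ $t$, in the order of symmetric matrices,
\[
\dot\Gamma=2y^*|L-b|\,y+y^*(\mathcal JK+K^*\mathcal J)y\ge2y^*(|L-b|-\kappa)y\ge2q^*Dq\ge0 .
\]
Hence $I\le\Gamma\le q^*q\le y^*y$. In particular $q$ is invertible, and
\[
\frac{\d}{\d t}\log\det\Gamma=\tr(\Gamma^{-1}\dot\Gamma)\ge2\tr\big((q^*q)^{-1}q^*Dq\big)=2\tr D .
\]
It follows that $e^{-2nbt}\|{\wedge^n}U_K(t,0)\|^2\ge\det(y^*y)\ge\det\Gamma\ge e^{2t\tr D}$. Finally, $\tr D+nb=n(\bar a_n-\kappa)$.
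\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gain}]
(i) The first statement is Lemma~\ref{lem:swap}. If no index is rigid, that lemma and \eqref{eq:easy} give $\rho(\kappa)\le\bar a_n-\kappa$ for every $n$.

(ii) By Lemma~\ref{lem:gap}, no index below $N(\kappa)$ is rigid. So $\rho(\kappa)=\Lambda_n(\kappa)/n\le\bar a_n-\kappa$ for every finite $n\le N(\kappa)$. For self-adjoint $L$ and finite $N(\kappa)$, Lemma~\ref{lem:sa} gives equality.

(iii) The inequality $\bar a_{N(\kappa)}\ge\kappa$ holds if and only if some $n$ satisfies both $g_n\ge2\kappa$ and $\bar a_n\ge\kappa$. With (ii), this gives the upper bound for $\kappa_*$ and the case of equality. The signs of $\rho$ follow from the last inequality in \eqref{eq:easy}.

It remains to show that $\kappa_*>0$. Choose $b\in(0,a_1)$ different from all $a_n$, and let $\Pi$ be the spectral projection of $L$ for real parts above $b$. Choose $p$ so that $|S(p)x|\ge2e^{bp}|x|$ on the range of $\Pi$ and $|S(p)x|\le\frac12e^{bp}|x|$ on its kernel. If $\kappa$ is small, \eqref{eq:close} shows that each $U\in\cS_\kappa(p)$ preserves the cone $\{|x-\Pi x|\le|\Pi x|\}$ and satisfies $|\Pi Ux|\ge e^{bp}|\Pi x|$ on it. Hence $\|U_K(mp,0)\|\ge ce^{bmp}$ for all $m$ whenever $\|K(\cdot)\|\le\kappa$. Applied to periodic $K$, this gives $\rho(\kappa)\ge b>0$.
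\end{proof}

\section{Optimal exit times and costs}

Hypotheses~\ref{hyp:A} and~\ref{hyp:B} are assumed throughout this section. We begin with an estimate which holds uniformly over all feedbacks.

\begin{proposition}\label{prop:small}
Let $\kappa<\kappa'$ with $\rho(\kappa')>-\infty$, and let $n$ be the least $\kappa'$-rigid index. There are $r_0,C>0$ such that
\begin{equation}\label{eq:small}
\P\big(|X_\Phi(T)|\le R\big)\le C\Big(\frac R\eps\,e^{-\rho(\kappa')T}\Big)^n
\end{equation}
for all $r\le r_0$, $\Phi\in\cU_\kappa$, $T\ge1$ and $\eps,R>0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: choice of the pair.} Fix $\kappa_1\in(\kappa,\kappa')$, and apply Lemma~\ref{lem:robust} to a $\kappa'$-rigid pair with the gains $\kappa_1<\kappa'$. The range of $B$ and the domain $D(L^*)$ are dense in $\H$. So within distance $\eta/2$ of the rigid pair we can find $(\iota,\pi)$ such that $\iota=Bh$ for a linear map $h:\R^n\to\U$, and $\pi^*$ takes its values in $D(L^*)$.

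The conclusions of that lemma hold for $(\iota',\pi)$ whenever $\|\iota'-\iota\|\le\eta/2$, for all $t\ge0$ and $U\in\cS_{\kappa_1}(t)$. Taking $U=I$ in \eqref{eq:vol}, we see that $|\iota'\theta|\ge c|\theta|$ for all these $\iota'$. In particular $h$ is injective. For $t_0\in(0,1)$, to be fixed below, put
\[
\zeta(t)=\frac1{t_0}\int_0^{t\wedge t_0}S(t-s)\,\iota\,\d s .
\]

\textbf{Step 2: absorbing the nonlinearity into the gain.} Let $e\in\R^n$ be a unit vector and $\ell\le1$. Suppose that $\xi\in C([0,T];\X)$ satisfies
\begin{equation}\label{eq:incl}
\xi(t)=\zeta(t)e+\int_0^tS(t-s)v(s)\,\d s,\qquad |v|\le\kappa|\xi|+\ell\|\xi\|_\X\quad\text{a.e.}
\end{equation}
We claim that, if $t_0$ and $\ell$ are small enough, independently of $T$, $e$ and $v$, then
\begin{equation}\label{eq:claim}
|\xi(t_0)-\iota e|\le\eta/2,\qquad \pi\xi\ne0\ \text{ on }[t_0,T],\qquad |v|\le\kappa_1|\xi|\ \text{ a.e. on }[t_0,T].
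\end{equation}

Since $\iota$ takes values in $\X$, the singular Gronwall inequality gives $\|\xi\|_\X\le C$ on $[0,1]$, uniformly in $t_0$. Hence $|\xi(t_0)-\iota e|\le\|\zeta(t_0)-\iota\|+Ct_0$. We fix $t_0$ so that this is at most $\eta/2$. Then $\xi(t_0)=\iota'e$ for some $\iota'$ with $\|\iota'-\iota\|\le\eta/2$. In particular $\|\xi(t_0)\|_\X\le C|\xi(t_0)|$.

Let $t_1\in[t_0,T]$ be the largest time such that $|v|\le\kappa_1|\xi|$ a.e.\ on $[t_0,t_1]$. On this interval $v=K\xi$ with $K(s)$ of rank at most one and of norm at most $\kappa_1$, so $\xi(t)=U_K(t,t_0)\iota'e$. By Step~1, $\pi\xi\neq0$ and $|\pi\xi|\ge\eta|\xi|$ there. Since $\pi^*$ takes values in $D(L^*)$, the function $\pi\xi$ is absolutely continuous, and
\[
\Big|\frac{\d}{\d t}\pi\xi\Big|=|(L^*\pi^*)^*\xi+\pi v|\le C|\xi|\le C|\pi\xi| .
\]
Consequently $|\xi(s)|\le C|\xi(t)|$ whenever $t_0\le s\le t\le t_1$ and $t-s\le1$.

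Now write the variation of constants formula from $s_0=\max\{t_0,t-1\}$. By (A.2),
\[
\|\xi(t)\|_\X\le\|S(t-s_0)\xi(s_0)\|_\X+C\int_{s_0}^t(t-s)^{-\gamma}|\xi(s)|\,\d s\le C_*|\xi(t)|,\qquad t_0\le t\le t_1 .
\]
For the first term we used the smoothing estimate if $s_0=t-1$, and the bound on $\|\xi(t_0)\|_\X$ otherwise. The constant $C_*$ does not depend on $t_1$, $T$ or $\ell$.

Suppose that $2C_*\ell\le\kappa_1-\kappa$. If $t_1<T$, then $\|\xi\|_\X\le2C_*|\xi|$ slightly beyond $t_1$, by continuity and because $\xi(t_1)\ne0$. By \eqref{eq:incl} this contradicts the maximality of $t_1$. So $t_1=T$, and \eqref{eq:claim} is proved. We choose $r_0$ so that $\ell=\ell(r)$ is small enough for all $r\le r_0$.

\textbf{Step 3: volume expansion.} Fix $z_0\in C([0,T];\X)$. For $\theta\in\R^n$ let $x^\theta$ solve \eqref{eq:mild} with $z=z_0+\zeta\theta$, and put
\[
u^\theta=F_r(x^\theta)+\Phi(\cdot,x^\theta),\qquad G(\theta)=\pi x^\theta(T).
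\]
The map $G:\R^n\to\R^n$ is Lipschitz. For $\theta\ne\theta'$, the quotient $(x^\theta-x^{\theta'})/|\theta-\theta'|$ satisfies \eqref{eq:incl}. So $G$ is injective by \eqref{eq:claim}.

The map $\theta\mapsto u^\theta$ is Lipschitz with values in the Hilbert space $L^2(0,T;\H)$. By Rademacher's theorem it is differentiable at almost every $\theta$. Fix such a point, and write the derivative as $V(s):\R^n\to\H$. The difference quotients are bounded in $L^\infty(0,T;\H)$, so they converge in every $L^q(0,T;\H)$ with $q<\infty$. By (A.2), the difference quotients of $x^\theta$ in a direction $e$ converge in $C([0,T];\X)$ to $ye$, where
\[
y(t)=\zeta(t)+\int_0^tS(t-s)V(s)\,\d s .
\]
Passing to the limit, we see that $\xi=ye$ and $v=Ve$ satisfy \eqref{eq:incl} for each unit vector $e$.

By \eqref{eq:claim}, $\|y(t_0)-\iota\|\le\eta/2$ and $y(s)$ is injective for $s\ge t_0$. Using a countable dense set of directions, we also get that, for a.e.\ $s\ge t_0$, $|V(s)e|\le\kappa_1|y(s)e|$ for all $e$. Thus $K=Vy^+$ has norm at most $\kappa_1$, and
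\[
DG(\theta)=\pi\,U_K(T,t_0)\,y(t_0).
\]
From \eqref{eq:vol} and Theorem~\ref{th:gain}(i) we obtain
\[
|\det DG(\theta)|\ge\eta^{2n}e^{(T-t_0)\Lambda_n(\kappa')}\ge c\,e^{n\rho(\kappa')T}.
\]
The area formula for the injective Lipschitz map $G$ now gives
\begin{equation}\label{eq:leb}
\mathrm{Leb}\{\theta\in\R^n:|x^\theta(T)|\le R\}\le CR^ne^{-n\rho(\kappa')T},
\end{equation}
with $C$ independent of $z_0$, $\Phi$ and $T$.

\textbf{Step 4: conditioning on the noise.} The vector $\Theta=(h^*h)^{-1}h^*W(t_0)$ is Gaussian, with the invertible covariance $t_0(h^*h)^{-1}$. Since $Bh=\iota$, the cross-covariance of $Z(t)$ and $\Theta$ is $t_0\,\zeta(t)(h^*h)^{-1}$. Hence the process $Z-\zeta\Theta$ is independent of $\Theta$. We have $X_\Phi=x^{\eps\Theta}$ with $z_0=\eps(Z-\zeta\Theta)$, and the density of $\eps\Theta$ is bounded by $C\eps^{-n}$. Conditioning on $z_0$ and applying \eqref{eq:leb} proves \eqref{eq:small}.
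\end{proof}

We next construct the feedbacks which match this estimate.

\begin{proposition}\label{prop:upper}
Let $b>\rho(\kappa)$. There are $p>0$ and a $p$-periodic, norm-Lipschitz function $K$ with values in the finite-rank operators and $\sup_t\|K(t)\|<\kappa$, such that the following holds. For $\Phi(t,x)=K(t)x$, all small $r$, all $\eps>0$ and all $j\ge0$,
\begin{equation}\label{eq:upper}
\sup_{jp\le t\le(j+1)p}\|X_\Phi(t)\|_\X\le C\eps\sum_{i=0}^je^{bp(j-i)}M_i .
\end{equation}
The random variables $M_i\ge0$ do not depend on $\eps$ or $r$, and $\P(M_i\ge u)\le Ce^{-cu^2}$ for all $i$ and all $u\ge0$.
\end{proposition}

\begin{proof}
Choose $p_0$ and $K_0$ with $\|K_0(\cdot)\|\le\kappa$ and $\|U_{K_0}(p_0,0)\|<e^{bp_0}$, and extend $K_0$ with period $p_0$. Let $\PP_m$ be finite-rank orthogonal projections increasing to $I$, and let $\varphi_m$ be standard mollifiers in time. Put $K_m=(1-\frac1m)\PP_m(\varphi_m*K_0)\PP_m$. Then $K_m(s)\to K_0(s)$ strongly for a.e.\ $s$, and
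\[
U_{K_m}(p_0,0)-U_{K_0}(p_0,0)=\int_0^{p_0}U_{K_m}(p_0,s)\big(K_m(s)-K_0(s)\big)U_{K_0}(s,0)\,\d s .
\]
Since $U_{K_0}(s,0)$ is compact for $s>0$, the right side tends to zero in norm by dominated convergence. Fix $K=K_m$ with $\|U_K(p_0,0)\|<e^{bp_0}$. By (A.2), $U_K(p_0,0)$ is bounded from $\H$ to $\X$. Hence $\|U_K(p,0)\|_{\mathcal L(\X)}\le\frac12e^{bp}$ for a large multiple $p$ of $p_0$.

Let $M_j$ be the supremum of $\|\int_{jp}^tS(t-s)B\,\d W(s)\|_\X$ over $t\in[jp,(j+1)p]$. These variables are identically distributed, and they have Gaussian tails by Fernique's theorem. Write $X_j=X_\Phi(jp)$, and assume that $\ell(r)\le1$. On $[jp,(j+1)p]$ the singular Gronwall inequality gives
\begin{align*}
\|X_\Phi(t)\|_\X&\le C\big(\|X_j\|_\X+\eps M_j\big),\\
\|X_\Phi(t)-U_K(t,jp)X_j\|_\X&\le C\big(\ell(r)\|X_j\|_\X+\eps M_j\big).
\end{align*}
For small $r$ the second bound yields $\|X_{j+1}\|_\X\le e^{bp}\|X_j\|_\X+C\eps M_j$. Iterating from $X_0=0$ and using the first bound, we obtain \eqref{eq:upper}.
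\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume Hypotheses~\ref{hyp:A} and~\ref{hyp:B}.
\begin{itemize}
\item[\rm(i)] Let $0<\kappa<\kappa_*$. For every $\delta>0$ there is $r_0>0$ such that, for $0<r\le r_0$,
\[
\frac1{\rho(\kappa)}-\delta\le\liminf_{\eps\to0}\frac{\mathcal T_\kappa(\eps,r)}{\log(1/\eps)}\le\limsup_{\eps\to0}\frac{\mathcal T_\kappa(\eps,r)}{\log(1/\eps)}\le\frac1{\rho(\kappa+)}+\delta<\infty .
\]
\item[\rm(ii)] Let $\kappa>\kappa_*$. There are $c,r_0>0$ such that $\mathcal T_\kappa(\eps,r)\ge\exp(cr^2/\eps^2)$ for $0<r\le r_0$ and all sufficiently small $\eps/r$.
\end{itemize}
The lower bounds are realized by feedbacks which do not depend on $\eps$ and which, on the ball $\{\|x\|_\X\le r\}$, are linear, of finite rank and periodic in time. For each $\lambda>0$, both statements remain true when $\cU_\kappa$ is replaced by $\cU_{\kappa,\lambda}$ in \eqref{eq:value}.
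\end{theorem}

\begin{proof}
(i) Let $\kappa<\kappa'<\kappa_*$, so that $\rho(\kappa')>0$. On the event $\{\tau_\Phi>T\}$ we have $|X_\Phi(T)|\le Cr$. By Proposition~\ref{prop:small}, for small $r$, all $\eps\le1$ and all $\Phi\in\cU_\kappa$,
\[
\E\,\tau_\Phi\le1+\int_1^\infty\min\big\{1,\ C\eps^{-n}e^{-n\rho(\kappa')T}\big\}\,\d T\le\frac{\log(1/\eps)}{\rho(\kappa')}+C .
\]
Taking $\kappa'$ close to $\kappa$ proves the upper bound.

For the lower bound, take $b>\rho(\kappa)>0$ and the feedback of Proposition~\ref{prop:upper}. By \eqref{eq:upper}, $\|X_\Phi(t)\|_\X\le\eps e^{bt}\,\Xi$ for all $t$, where $\Xi=C\sum_ie^{-bpi}M_i$ is a.s.\ finite and does not depend on $\eps$. Hence $\tau_\Phi\ge b^{-1}\log(r/(\eps\Xi))$. Fatou's lemma gives $\liminf_{\eps\to0}\E\tau_\Phi/\log(1/\eps)\ge1/b$, and we take $b$ close to $\rho(\kappa)$.

(ii) Apply Proposition~\ref{prop:upper} with $\rho(\kappa)<b<0$. Then $\sup_{t\le mp}\|X_\Phi(t)\|_\X\le C\eps\max_{i<m}M_i$, and so
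\[
\P(\tau_\Phi\le mp)\le Cm\,e^{-cr^2/\eps^2}.
\]
Let $m$ be the largest integer for which the right side is at most $1/2$. Then $\E\tau_\Phi\ge mp/2$, which gives the claim with a smaller $c$.

It remains to replace $K(t)x$ by an element of $\cU_{\kappa,\lambda}$. Let $Q_r$ be the nearest-point projection of $\H$ onto a centred ball of radius $Cr$ which contains $\{\|x\|_\X\le r\}$. The feedback $\widetilde\Phi(t,x)=K(t)Q_r(x)$ has the same exit time as $K(t)x$. With $\kappa_0=\sup_t\|K(t)\|<\kappa$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\widetilde\Phi(t,x)-\widetilde\Phi(s,y)|^2&\le\big(\kappa_0|x-y|+Cr|t-s|\big)^2\\
&\le\Big(\frac{\kappa_0^2}{\kappa^2}+\frac{C^2r^2}\lambda\Big)\big(\kappa^2|x-y|^2+\lambda|t-s|^2\big).
\end{align*}
The first factor is at most $1$ for small $r$.
\end{proof}

The same threshold governs the quadratic cost of the linear equation.

\begin{corollary}\label{cor:lq}
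Assume Hypotheses~\ref{hyp:A} and~\ref{hyp:B}, with $F=0$ and $\eps=1$, and put
\[
J_\kappa(T):=\inf_{\Phi\in\cU_\kappa}\E\int_0^T\big[|X_\Phi(t)|^2+|\Phi(t,X_\Phi(t))|^2\big]\d t .
\]
If $\kappa>\kappa_*$, then $J_\kappa(T)\le CT$. If $0<\kappa<\kappa_*$, then
\[
0<\rho(\kappa+)\le\liminf_{T\to\infty}\frac{\log J_\kappa(T)}{2T}\le\limsup_{T\to\infty}\frac{\log J_\kappa(T)}{2T}\le\rho(\kappa).
\]
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{eq:upper} and Minkowski's inequality. For the lower bound let $\kappa<\kappa'<\kappa_*$, and take $R=ce^{\rho(\kappa')t}$ in \eqref{eq:small}, with $c$ so small that the right side is at most $1/2$. Then $\E|X_\Phi(t)|^2\ge\frac12c^2e^{2\rho(\kappa')t}$ for all $t\ge1$ and all $\Phi\in\cU_\kappa$.
\end{proof}

\begin{remark}
Let $L$ be self-adjoint and $\kappa<\kappa_*$. Unless $g_{N(\kappa)}=2\kappa$, Theorem~\ref{th:gain} gives $\rho(\kappa+)=\rho(\kappa)=\bar a_{N(\kappa)}-\kappa$, so the upper and lower bounds above agree and are explicit.

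Without self-adjointness the eigenvalues do not determine $\kappa_*$. For example, let $L$ be the orthogonal sum of $\left(\begin{smallmatrix}1&M\\0&-3\end{smallmatrix}\right)$, $M>0$, and a self-adjoint operator $L_1\le-3$ with compact resolvent. The bound for $\kappa_*$ in \eqref{eq:formula} equals $1$. Adding $-4/M$ to the lower left entry makes $L$ stable, so $\kappa_*\le4/M$.
\end{remark}

\section{Applications}

In each example, $B$ is any operator satisfying Hypothesis~\ref{hyp:B}.

\subsection{Controlled stochastic Allen--Cahn equation}

On $\mathbb T^3=(\R/2\pi\mathbb Z)^3$, and for $\mu>0$, consider
\begin{equation}\label{eq:AC}
\d u=\big[\Delta u+\mu u-u^3+\Phi(t,u)\big]\d t+\eps B\,\d W(t),\qquad u(0)=0 .
\end{equation}
Take $\H=L^2(\mathbb T^3)$, $\X=H^1(\mathbb T^3)$, $L=\Delta+\mu$ and $F(u)=-u^3$. Since $H^1\subset L^6$, Hypothesis~\ref{hyp:A} holds with $\gamma=1/2$ and $\ell(r)=Cr^2$.

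\begin{theorem}\label{th:AC}
For equation \eqref{eq:AC} the following hold.
\begin{itemize}
\item[\rm(i)] $\kappa_*\le3/2$ for all $\mu>0$, and $\kappa_*=3/2$ for all $\mu\ge112$.
\item[\rm(ii)] If $K\in\mathcal L(\H)$ and $\|K\|\le\mu/10$, then $L+K$ has an eigenvalue with positive real part. For the feedback $\Phi(u)=Ku$ and small $r$, we have $\E\tau_\Phi=O(\log(1/\eps))$ as $\eps\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The eigenvalues of $L$ are $\mu-|k|^2$ with $k\in\mathbb Z^3$. By Legendre's theorem, the positive integers which are not sums of three squares are those of the form $4^a(8b+7)$. They are congruent to $0$, $4$ or $7$ modulo $8$, so no three of them are consecutive. Hence $g_n\le3$ for all $n$.

The integers $111$ and $112$ are of this form, while $110$ and $113$ are not. For $n=\#\{k:|k|^2\le110\}$ we therefore have $g_n=3$ and $\bar a_n\ge\mu-110$. Now apply Theorem~\ref{th:gain}(iii).

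(ii) Put $\vartheta(t)=\sum_ke^{-t|k|^2}$, so that $\tr e^{tL}=e^{t\mu}\vartheta(t)$. If $s_0+\dots+s_m=t$ with all $s_j>0$, H\"older's inequality for Schatten norms, with exponents $t/s_j$, gives the trace-norm bound
\[
\|e^{s_0L}Ke^{s_1L}\cdots Ke^{s_mL}\|_1\le\|K\|^m\tr e^{tL}.
\]
Summing the Dyson series, we obtain
\begin{equation}\label{eq:dyson}
\|e^{t(L+K)}-e^{tL}\|_1\le(e^{t\|K\|}-1)\,e^{t\mu}\vartheta(t).
\end{equation}
Suppose that all eigenvalues $\beta_j$ of $L+K$ have non-positive real part, and put $s=1/\mu$. Lidskii's trace formula, Weyl's inequality and \eqref{eq:dyson} give
\[
(2-e^{1/2})\,e^5\,\vartheta(5s)\le|\tr e^{5s(L+K)}|\le\sum_j|e^{s\beta_j}|\le\|e^{s(L+K)}\|_1\le e^{11/10}\vartheta(s).
\]
By Poisson summation $t^{3/2}\vartheta(t)$ is increasing, so $\vartheta(s)\le5^{3/2}\vartheta(5s)$. This is a contradiction, since $(2-e^{1/2})e^5>52$ and $5^{3/2}e^{11/10}<34$.

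Thus $L+K$ satisfies (A.1). It satisfies (A.2) by the variation of constants formula. Its critical gain is positive, so Theorem~\ref{th:main}(i), applied to $L+K$ and the zero feedback, gives the last statement.
\end{proof}

On the torus of side $2\pi R$ the same argument gives $\kappa_*=3/(2R^2)$ as soon as $\mu R^2\ge112$. So for a fixed instability $\mu$ the critical gain tends to zero as the domain grows.

\begin{remark}
A small gain is paid for by large transients, and the constants in Theorem~\ref{th:main} depend on $L$ and $\kappa$. The logarithmic convexity argument of Agmon and Nirenberg (1967) quantifies this. Let $L$ be self-adjoint and $\|K(\cdot)\|\le\kappa<a_1$. Let $\xi(t)=U_K(t,0)e_1$, where $e_1$ is a unit eigenvector for $a_1$. Put $q=(L\xi,\xi)/|\xi|^2$ and $w=|(L-q)\xi|/|\xi|$. Then
\[
\dot q\ge2w^2-2\kappa w\ge-\kappa^2/2,\qquad \frac{\d}{\d t}\log|\xi|\ge q-\kappa .
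\]
Hence $\sup_t|\xi(t)|\ge\exp((a_1-\kappa)^2/\kappa^2)$.
\end{remark}

\subsection{Controlled stochastic Navier--Stokes and related equations}

Let $u_*$ be a smooth, linearly unstable steady solution of the forced Navier--Stokes equations in a smooth bounded domain of dimension $2$ or $3$, with no-slip boundary conditions. Let $\H$ be the usual space of solenoidal fields, $A$ the Stokes operator and $\PP$ the Leray projection. The deviation from $u_*$ satisfies \eqref{eq:state} with
\[
Lu=-\nu Au-\PP(u_*\cdot\nabla u+u\cdot\nabla u_*),\qquad F(u)=-\PP(u\cdot\nabla u).
\]
Take $\X=D(A^{3/4})\subset H^{3/2}$. Since $L$ is a lower-order perturbation of $-\nu A$, conditions (A.1) and (A.2) hold with $\gamma=3/4$ (Henry (1981, Section~1.4)). Condition (A.3) follows from
\[
|u\cdot\nabla v|\le\|u\|_{L^6}\|\nabla v\|_{L^3}\le C\|u\|_\X\|v\|_\X .
\]
So Theorem~\ref{th:main} applies. In particular, any gain above $\max_n\min\{g_n/2,\bar a_n\}$ is enough to hold the flow near $u_*$ for an exponentially long mean time.

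The same conclusions hold at a smooth, linearly unstable steady state of the convection--diffusion drift $\Delta u+\operatorname{div}f(u)+g(u)$ on $\mathbb T^d$, $d\le3$, with $f$ and $g$ smooth. Here $\H=L^2$ and $\X=H^s$ with $3/2<s<2$.

Finally, consider the Cahn--Hilliard drift $-\Delta(\Delta u+\mu u-u^3)$ on $\mathbb T^d$, $d\le3$, with $\mu>1$. Take for $\H$ and $\X$ the mean-zero subspaces of $L^2$ and $H^2$. Hypothesis~\ref{hyp:A} holds with $\gamma=1/2$, because $H^2$ is an algebra. The linearization at $0$ is self-adjoint, with eigenvalues $\mu|k|^2-|k|^4$ for $k\ne0$, so \eqref{eq:formula} gives $\rho$ and $\kappa_*$ exactly.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agmon, S., Nirenberg, L. (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20.

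Azmi, B., von der Heydt, J., Rodrigues, S. (2026). Finite-dimensional feedback stabilization of nonautonomous stochastic parabolic equations. arXiv:2607.14911.

Barbu, V. (2011). \emph{Stabilization of Navier--Stokes Flows}. Springer.

Bochi, J., Morris, I. D. (2015). Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.} 110. arXiv:1309.0319.

Christopherson, B., Jafari, F. (2026). Brockett openness profiles and gain-limited feedback stabilization. arXiv:2602.17847.

Coayla-Teran, E. A., Dias de Magalh\~aes, P. M., Ferreira, J. (2020). Existence of optimal controls for SPDE with locally monotone coefficients. \emph{Internat. J. Control} 93. arXiv:1704.04077.

Crauel, H., Damm, T., Ilchmann, A. (2007). Stabilization of linear systems by rotation. \emph{J. Differential Equations} 234.

Da Prato, G., Zabczyk, J. (2014). \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed. Cambridge University Press.

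Eden, A., Kalantarov, V., Zelik, S. (2013). Counterexamples to regularity of Ma\~n\'e projections in the theory of attractors. \emph{Russian Math. Surveys} 68. Section numbers refer to arXiv:1108.0217.

Engel, K.-J., Nagel, R. (2000). \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer.

Henry, D. (1981). \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer.

Hern\'andez-Santamar\'ia, V., Le Balc'h, K., Peralta, L. (2026). Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback. arXiv:2604.08683.

Kifer, Y. (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.} 40.

Lisei, H. (2002). Existence of optimal and $\eps$-optimal controls for the stochastic Navier--Stokes equation. \emph{Nonlinear Anal.} 51.

Miklav\v ci\v c, M. (1991). A sharp condition for existence of an inertial manifold. \emph{J. Dynam. Differential Equations} 3.

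Nair, G. N., Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.} 43.

Romanov, A. V. (1993). Sharp estimates of the dimension of inertial manifolds for nonlinear parabolic equations. \emph{Izv. Ross. Akad. Nauk Ser. Mat.} 57.

Zong, G. (2025). Existence of optimal controls for stochastic partial differential equations with fully local monotone coefficients. arXiv:2501.02027.

\endgroup
\end{document}
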